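# Bounds on the search needed to solve Markov decision processes with observation costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen (1997) gave a policy iteration algorithm for discounted Markov decision processes with observation costs. It terminates if every optimal policy obtains perfect information at finite intervals, but his theorem does not bound the work done. The last iteration, which only verifies the answer, is a search guided by the optimal state values. We bound the work of solving the whole problem in terms of this one search.

Suppose each action provides either perfect information or none. Let $S$ be the state set, and let $N$ be the number of uncertain information states that the optimal state values fail to prune, ties included. Finiteness of $N$ is strictly weaker than Hansen's condition. When $N$ is finite, our algorithm finds an exactly optimal policy in at most $N+1$ iterations and expands at most $|S|N$ uncertain information states. This holds for discounted problems and for undiscounted goal problems with positive costs and finite values. In the absence of ties, any optimality proof built from backups and interpolation of state values must expand all $N$. For a discount factor $\beta<1$, the number of arithmetic operations is polynomial in $N$, $1/(1-\beta)$ and the numbers of states and actions. On a family of five-state problems, Hansen's algorithm needs $2^{\Omega(N)}$ expansions if its length bound starts at one and at most doubles at each increase.

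## 1 Introduction

A controller that must pay to see the state of a Markov decision process (MDP) has to decide both what to do and when to look. Inspection, maintenance and costly sensing all lead to problems of this kind. They are partially observable MDPs (POMDPs), with the special feature that uncertainty disappears whenever the controller looks.

Hansen (1997) used this feature to solve such problems while storing only one value per state. His policy iteration algorithm searches, from each state, for a better sequence of actions ending in an observation. It abandons a sequence that would be no improvement even if the observation were free. His main result, Theorem 2, is that the algorithm reaches an optimal policy in finitely many iterations if it is optimal to obtain perfect information at finite intervals.

That theorem leaves the amount of search open. The pruning rule is computed from the current state values, so it may be weak until the problem is already solved. Earlier iterations can then be exponentially more expensive than the last.

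To our knowledge, later work has not closed this gap. Scherrer's (2016) iteration bound for Howard's algorithm applies if action sequences are treated as actions, but it is proportional to the number of sequences. Kapoor and Nair (2025) bound the error caused by limiting the time between observations, and give a sufficient condition for that error to be zero. Their truncated model contains every sequence up to the limit. Avalos et al. (2024) prove $\epsilon$-optimality of a graph search for POMDPs with state requests. Zhang, Hsu, and Lee (2014) bound the cost of approximate planning by a covering number of the space left unpruned by heuristics that are supplied to the algorithm.

We measure search against a heuristic that is *not* supplied, namely Hansen's heuristic evaluated at the optimal state values. Let $N$ count the uncertain information states it leaves unpruned when ties are kept, and $N_0$ those it leaves when ties are pruned. When each action provides perfect information or none, we prove the following.

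* If $N$ is finite, an optimal policy can be found in at most $N+1$ iterations, expanding at most $N+(|S|-1)N_0$ uncertain information states (Theorem 2). Any optimality proof by backups and interpolation of state values needs $N_0$ (Theorem 1). These results cover discounted problems and undiscounted goal problems with positive costs and finite values. They include some problems in which it is optimal never to observe.
* For discounted problems satisfying Hansen's condition, a second algorithm takes $\tilde O(|S|^3|A|Mt)$ arithmetic operations (Theorem 3). Here $A$ is the action set, $M$ is the largest number of unpruned sequences from one state, and $t$ is about $1/(1-\beta)$ times the logarithm of an inverse value gap. The exponent of $M$ cannot be lowered under the strong exponential time hypothesis.
* On a five-state family with $N=M=m$, Hansen's algorithm expands $2^{\Omega(m)}$ information states if its length bound starts at one and at most doubles at each increase. So does LAO\* with the completely observable heuristic (Theorem 4).

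Several ingredients are borrowed. The multi-step backup and its heuristic are Hansen's. Alternating expansion with dynamic programming is the scheme of LAO\* (Hansen & Zilberstein, 2001). Interpolating upper bounds from known states, and revising them during search, is standard in POMDP solvers (Hauskrecht, 2000; Smith & Simmons, 2004; Poupart, Kim, & Kim, 2011). Ranking a path by its least favorable prefix, and counting ties separately, come from the analysis of A\* (Dechter & Pearl, 1985). What we add is an argument that, although the heuristic in use is inexact, at least one of the $|S|$ searches is doing work that the exact heuristic would also leave to be done.

Section 2 sets out the model. Section 3 presents the algorithms and their analysis, and extends the convergence bound to imperfect observations. Section 4 gives the examples.

## 2 Model

Let $S$ and $A$ be finite sets of states and actions. Action $a$ has transition matrix $P_a$ and expected reward $r(s,a)$. An information state $\pi$ is a distribution over $S$, and $R(\pi,a)=\sum_s\pi(s)r(s,a)$. We identify a state $s$ with the distribution concentrated on it and call this a *corner*. All other information states are *uncertain*. A policy is optimal if it is optimal from every corner.

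Until Section 3.5, each action is either *blind*, providing no information, or *revealing*, providing perfect information about the resulting state. Observations and resets are both revealing. For a function $U$ on information states, write $\pi\cdot U=\sum_s\pi(s)U(s)$ and

$$
Q_U(\pi,a)=\begin{cases}R(\pi,a)+\beta\,U(\pi P_a)&\text{if $a$ is blind,}\\ R(\pi,a)+\beta\,(\pi P_a)\cdot U&\text{if $a$ is revealing.}\end{cases}
$$

We treat two criteria. In a *discounted* problem, $0<\beta<1$, and we put $\Delta=(\max r-\min r)/(1-\beta)$. In an *undiscounted* problem, $\beta=1$, there is an absorbing goal state with zero reward, and all rewards in other states are strictly negative. We also assume in this case that the optimal value of every information state is finite. If there is a revealing action, finiteness at the corners is enough.

Under either criterion an optimal deterministic policy exists (Puterman, 1994, Chapters 6 and 7), and the optimal value function satisfies

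$$
V^*(\pi)=\max_a Q_{V^*}(\pi,a),\qquad V^*(\pi)\le\pi\cdot V^*. \tag{1}
$$

The inequality holds because the return of a fixed policy from $\pi$ is the $\pi$-average of its returns from the individual states.

We state Hansen's finite-interval condition as follows.

> **(F)** From no state, other than the goal of an undiscounted problem, is it optimal to take blind actions forever.

This is the reading that his theorem requires. His proof passes a strict inequality to a limit, so it does not cover a tie between observing and never observing. Section 4 shows that such a tie can keep his algorithm from terminating.

## 3 Algorithm

We first define the part of the search space that the optimal state values leave unpruned. We then show how to stay close to that part without knowing those values.

### 3.1 Live information states

For an action sequence $u=a_1..a_k$ taken from state $s$, let $\pi_0=s$ and $\pi_i=\pi_{i-1}P_{a_i}$. Given state values $V$, Hansen's evaluation function is

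$$
f_V(su)=g(su)+\beta^k\,\pi_k\cdot V,\qquad g(su)=\sum_{i=1}^k\beta^{i-1}R(\pi_{i-1},a_i).
$$

We write $f^*$ for $f_{V^*}$. Prefixes are always nonempty, and a sequence counts as a prefix of itself.

A sequence is *open* if all its actions are blind and none of $\pi_1,\dots,\pi_k$ is a corner. It is *complete* if it is not open but all its proper prefixes are. After a complete sequence the state is known and the controller can continue optimally. Hence

$$
f^*(su)\le V^*(s)\quad\text{for every complete }u. \tag{2}
$$

An open sequence from $s$ is *live* if every prefix $u'$ satisfies $f^*(su')\ge V^*(s)$. For $\eta\ge0$, it is *$\eta$-live* if every prefix satisfies $f^*(su')>V^*(s)+\eta$. We say *strictly live* for $0$-live. An information state is live, or $\eta$-live, if it is the endpoint of such a sequence from some state.

Let $N$ and $N_\eta$ be the numbers of distinct live and $\eta$-live information states. Then $N_0\le N$, with equality if no open sequence has the tie $f^*(su)=V^*(s)$. The last iteration of Hansen's algorithm uses $V^*$ and cuts off no path at its length bound. It therefore expands every strictly live sequence.

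**Lemma 1** *Under (F), there are finitely many live sequences. In a discounted problem, $N_\eta$ is finite for every $\eta>0$, whether or not (F) holds.*

Proof. The live sequences from $s$ form a finitely branching tree, and there are none from the goal. If the tree is infinite, König's lemma gives an infinite blind sequence with

$$g(sa_1..a_k)+\beta^k\,\pi_k\cdot V^*\ge V^*(s)\quad\text{for all }k.$$

The second term tends to zero in a discounted problem and is nonpositive in an undiscounted one. So the sequence has return at least $V^*(s)$, contrary to (F).

For the second claim, an open sequence of length $k$ satisfies $g(su)+\beta^kV^*(\pi_k)\le V^*(s)$. Thus $f^*(su)\le V^*(s)+\beta^k\Delta$, which bounds the length of an $\eta$-live sequence. □

The next lemma lets us draw a conclusion about one set of state values from a search that uses another.

**Lemma 2** *Let $U$ and $V$ be real functions on $S$ with $e=\max_s[U(s)-V(s)]>0$. In an undiscounted problem, suppose that both are zero at the goal and negative elsewhere. Then there is a state $s$ with $U(s)>V(s)$ such that, for every nonempty sequence $u$,*

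$$f_U(su)\ge U(s)\quad\Longrightarrow\quad f_V(su)>V(s).$$

*In a discounted problem, the conclusion can be strengthened to $f_V(su)\ge V(s)+(1-\beta)e$.*

Proof. In a discounted problem, choose $s$ with $U(s)-V(s)=e$. Then

$$f_V(su)\ge f_U(su)-\beta e\ge U(s)-\beta e=V(s)+(1-\beta)e.$$

In an undiscounted problem, choose a non-goal state $s$ that maximizes $V(s)/U(s)$, and call the maximum $\rho$. Then $\rho>1$ and $V\ge\rho U$, with equality at $s$. In particular, $U(s)>V(s)$. Since $g(su)<0$,

$$f_V(su)\ge g(su)+\rho\,\pi_k\cdot U>\rho f_U(su)\ge\rho U(s)=V(s).\qquad\square$$

### 3.2 An upper bound from the expanded states

Let $G$ be a finite set of *expanded* information states that contains the corners. Its *fringe* consists of the information states outside $G$ that can follow a member of $G$ in one step. On $G$ and its fringe, consider the equations

$$
U(\pi)=\begin{cases}\max_aQ_U(\pi,a)&\text{if $\pi$ is a corner,}\\ \min\{\pi\cdot U,\ \max_aQ_U(\pi,a)\}&\text{if $\pi\in G$ is uncertain,}\\ \pi\cdot U&\text{if $\pi$ is on the fringe.}\end{cases} \tag{3}
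$$

We keep the term $\pi\cdot U$ after $\pi$ has been expanded. Free information can be worth more later than now, so a backup alone could raise the estimate.

Let $\Phi U$ denote the right side of (3). The operator $\Phi$ is monotone and continuous, and $\Phi V^*\ge V^*$ by (1).

In a discounted problem, $\Phi^2$ is a $\beta$-contraction in the maximum norm: one application contracts differences at the corners, and the second contracts them everywhere. We let $U_G$ be the unique solution of (3).

In an undiscounted problem, the iterates $\Phi^k0$ decrease and are bounded below by $V^*$. We let $U_G$ be their limit, which solves (3). It is zero at the goal and negative at the other corners. By monotonicity it is the greatest function satisfying $U\le0$ and $U\le\Phi U$. These inequalities become linear once an action is fixed at each member of $G$, so $U_G$ can be computed by solving finitely many linear programs.

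In both cases $U_G\ge V^*$. Monotonicity also shows that $U_G$ limits what can be proved by backups on $G$ and interpolation between corners. If a bound starts at or above $U_G$, as the interpolated values of the completely observable MDP do, neither operation can take it below $U_G$.

### 3.3 Convergence

The algorithm is shown in Figure 1. It has no length bound, and it adds at most one information state for each $s\in S$ in an iteration.

---

1. *Initialization*: Let $G$ be the set of corners.
2. *Evaluation*: Compute $U=U_G$. For each $\pi\in G$, let $\delta(\pi)$ be any action that maximizes $Q_U(\pi,a)$.
3. *Tracing*: From each state $s$, follow $\delta$ until the action sequence becomes complete, reaches the fringe, or returns to an uncertain information state already visited on this trace.
4. *Convergence test*: If no trace reaches the fringe, return $\delta$. Otherwise, add the fringe states that were reached to $G$ and go to step 2.

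Figure 1: Search with a heuristic computed from its own upper bounds.

---

**Theorem 1** *Let $G$ be any finite set of information states containing the corners, and let $e=\max_{s\in S}[U_G(s)-V^*(s)]$.*

*(a) If $e>0$, some trace ends at a strictly live fringe state. In a discounted problem, this state is $\eta$-live whenever $0\le\eta<(1-\beta)e$.*

*(b) If $e=0$, every fringe state reached by a trace is live.*

*(c) If $e\le\eta$, then $G$ contains every $\eta$-live information state.*

*In particular, $U_G$ equals $V^*$ on $S$ if and only if $G$ contains every strictly live information state.*

Proof. Write $U=U_G$. By (3), we have $U(\pi)\le Q_U(\pi,\delta(\pi))$ on $G$, and $U(\pi)\le\pi\cdot U$ on $G$ and its fringe. Apply the first inequality repeatedly along the trace from $s$. For every open prefix $u$, of length $k$, this gives

$$
U(s)\le g(su)+\beta^kU(\pi_k)\le f_U(su). \tag{4}
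$$

If the trace ends with a complete sequence $u$, one more application gives $U(s)\le f_U(su)$ as well. If the trace cycles, continue it forever and let $k\to\infty$ in the first inequality of (4). The term $\beta^kU(\pi_k)$ tends to zero or is nonpositive. So $U(s)$ is at most the return of an infinite blind sequence, and therefore $U(s)\le V^*(s)$.

For (a), let $s$ be the state given by Lemma 2 with $V=V^*$. Since $U(s)>V^*(s)$, its trace does not cycle. Every prefix $u$ of the trace has $f_U(su)\ge U(s)$, and hence $f^*(su)>V^*(s)$. By (2), the trace is not complete. It therefore ends on the fringe and is strictly live. The last sentence of Lemma 2 gives the stronger claim.

For (b), $U=V^*$ on $S$, so (4) says that every open prefix of every trace is live.

For (c), suppose an $\eta$-live sequence from $s$ ends outside $G$. Let $a_1..a_k$ be its shortest prefix that does so. Then $\pi_k$ is on the fringe. Put

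$$c_i=g(sa_1..a_i)+\beta^iU(\pi_i).$$

Equations (3) give $U(s)\ge c_1$, $c_k=f_U(sa_1..a_k)$, and

$$c_i\ge\min\{f_U(sa_1..a_i),\,c_{i+1}\}\qquad(1\le i<k).$$

Since $f_U\ge f^*$, we obtain $U(s)\ge\min_i f^*(sa_1..a_i)>V^*(s)+\eta$. Thus $e>\eta$. □

The algorithm cannot tell which state is the one in part (a), because that depends on $V^*$. It extends the search from every state, and this is the source of the factor $|S|$ in our main result.

**Theorem 2** *Consider a discounted or undiscounted problem as defined in Section 2.*

*(a) If $N$ is finite, and in particular if (F) holds, the algorithm of Figure 1 returns an optimal policy after at most $N+1$ iterations. The number of uncertain information states it expands is at most*

$$N+(|S|-1)N_0\ \le\ |S|\,N.$$

*(b) If $N$ is finite and the problem is discounted, the number of arithmetic operations and comparisons is bounded by a polynomial in $|S|$, $|A|$, $N$ and $1/(1-\beta)$.*

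*(c) In a discounted problem, even if $N$ is infinite, for every $\epsilon>0$ at most $N_{(1-\beta)\epsilon}<\infty$ iterations have $\max_s[U_G(s)-V^*(s)]>\epsilon$.*

Proof. By Theorem 1, every iteration that does not stop adds a new live information state to $G$. There are at most $N$ such iterations. An iteration with $e=0$ adds only live states. An iteration with $e>0$ adds a new strictly live state and at most $|S|-1$ others, and this happens at most $N_0$ times. This proves the counts in (a), and Lemma 1 shows that (F) is sufficient.

When the algorithm stops, following $\delta$ from a corner never leads out of $G$. Iterating $U(\pi)\le Q_U(\pi,\delta(\pi))$ along the resulting random sequence of information states gives

$$U(s)\le \mathbb E\Big[\sum_{i<k}\beta^iR(\pi_i,\delta(\pi_i))+\beta^kU(\pi_k)\Big].$$

Letting $k\to\infty$ gives $U(s)\le V^\delta(s)$. Since $U\ge V^*$, the policy is optimal.

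For (b), we express (3) as a turn-based zero-sum stochastic game with discount factor $\sqrt\beta$. There is a maximizing position for each member of $G$, and a minimizing position for each member of $G$ or its fringe.

* At $\pi$, the maximizer chooses an action $a$ and receives $R(\pi,a)$. Play moves to the minimizing position of the next information state.
* At $\pi$, the minimizer moves, with zero reward, to the maximizing position of a corner drawn from $\pi$. If $\pi\in G$, it may instead move to the maximizing position of $\pi$.

The values of the minimizing positions, divided by $\sqrt\beta$, satisfy (3) and so equal $U_G$.

Hansen, Miltersen, and Zwick (2013) prove that strategy iteration solves such a game, with $n$ positions, $m$ actions in total and discount factor $\alpha$, in $O\big(\frac{m}{1-\alpha}\log\frac{n}{1-\alpha}\big)$ iterations. Each iteration solves an MDP, on which Howard's algorithm obeys the same bound. Here $n$ and $m$ are $O(|G||A|)$, with $|G|\le|S|(N+1)$ and $1/(1-\alpha)\le2/(1-\beta)$. Building the game, detecting repeated information states and tracing also take polynomially many operations. This proves (b).

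Finally, in a discounted problem, each iteration with $e>\epsilon$ adds a new $(1-\beta)\epsilon$-live state by Theorem 1(a). With Lemma 1, this proves (c). □

Any other upper bound $h\ge V^*$, such as those of Krale et al. (2025), can be used as well. At uncertain information states, replace $\pi\cdot U$ by $\min\{\pi\cdot U,h(\pi)\}$ in (3), and $\pi\cdot V^*$ by $\min\{\pi\cdot V^*,h(\pi)\}$ in the definition of liveness. An open prefix of a trace then also satisfies $g(su)+\beta^kh(\pi_k)\ge U(s)$. The proof of Theorem 2(a) therefore applies, with counts that are no larger.

The number $N$ can be linear in the interval between observations. Consider a discounted problem in which each blind action has a revealing twin with the same transitions and an additional cost $c>0$. Suppose that from each state there is an optimal complete sequence of length at most $b$. Suppose also that at each step of this sequence, every other blind action has $Q_{V^*}(\pi,a)\le V^*(\pi)-\lambda$, where $\lambda>0$.

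Let a live sequence of length $k$ first depart from the optimal one at step $i<k$. Replacing its last action by the twin gives a complete sequence whose $f^*$-value is at least $V^*(s)-\beta^{k-1}c$ and at most $V^*(s)-\beta^{i-1}\lambda$. Hence

$$k-i\le\nu:=\max\Big\{0,\Big\lfloor\frac{\ln(c/\lambda)}{\ln(1/\beta)}\Big\rfloor\Big\}.$$

Counting the possible departures gives $N\le3|S|\,b\,|A|^{\nu+1}$. For bounded $\nu$, and in particular when $\lambda>\beta c$, the problem is thus solved exactly in a number of operations polynomial in $|S|$, $|A|$, $b$ and $1/(1-\beta)$.

### 3.4 Multi-step backups with a search budget

The algorithm of Figure 1 expands few information states, but it solves a game in each iteration. For discounted problems satisfying (F), the game can be avoided. We return to Hansen's best-first backup and change it in three ways. It is applied to upper bounds, it ranks a sequence by its least favorable prefix, and it limits the number of expansions instead of the length of a sequence.

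Figure 2 gives the details. The schedule of budgets follows the idea of the universal restart schedule of Luby, Sinclair, and Zuckerman (1993).

---

*Backup at $s$ with values $V$ and budget $K$.* The *key* of a sequence $u$ is the minimum of $f_V(su')$ over its prefixes $u'$. Start with a list of all sequences of length one. Select a listed sequence of greatest key. If it is complete, or if $K$ expansions have been made, return it and its key. Otherwise, expand it by replacing it with its $|A|$ one-action extensions, and select again.

*Sweep with budget $K$.*

1. *Update*: Perform a backup at every state with the current $U$. Then replace each $U(s)$ by the returned key, if that is smaller.
2. *Policy evaluation*: If some returned sequence is open, end the sweep. Otherwise, let $\delta(s)$ be the sequence returned for $s$, and compute $V^\delta$ from the linear equations $V(s)=f_V(s\delta(s))$.
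3. *Convergence test*: Perform a backup at every state with values $V^\delta$. If each returned key is at most $V^\delta(s)$, stop and return $\delta$.

*Main loop.* Set $U(s)=\max r/(1-\beta)$ for all $s$. In phase $j=0,1,2,\dots$, perform $2^{j-i}$ sweeps with budget $2^i$ for each $i=0,\dots,j$.

Figure 2: Multi-step backups with a search budget.

---

Let $M$ be the largest number of live sequences from one state, or $1$ if there are none. Let $\gamma$ be the smallest positive value of $V^*(s)-f^*(su)$, where $u$ has length one or extends a live sequence from $s$ by one action. Put $\gamma=\infty$ if there is no such value. By Lemma 1, $M$ is finite and $\gamma>0$. Define

$$t=1+\Big\lceil\frac{\ln\max\{1,\Delta/\gamma\}}{1-\beta}\Big\rceil .$$

The algorithm is not given $M$, $\gamma$ or $t$.

**Theorem 3** *For a discounted problem satisfying (F), the algorithm of Figure 2 returns an optimal policy after $O(|S|Mt\log(2Mt))$ expansions. It uses $\tilde O(|S|^3|A|Mt)$ arithmetic operations and comparisons, where $\tilde O$ hides factors polylogarithmic in $|A|Mt$.*

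Proof. Follow an optimal policy from $s$. By (1), each open prefix satisfies $V^*(s)=g(su)+\beta^kV^*(\pi_k)\le f^*(su)$ and is live. By Lemma 1, the sequence becomes complete. So there is a complete sequence $u_s$ all of whose prefixes have $f^*\ge V^*(s)$.

During any backup at $s$, the list contains a prefix of $u_s$. Also, the selected keys never increase. The first fact shows that $U\ge V^*$ is preserved by every sweep.

Next, the convergence test accepts only optimal policies. If $\delta$ is not optimal, apply Lemma 2 with $V^*$ in the role of $U$ and $V^\delta$ in the role of $V$. At the resulting state $s$, every prefix of $u_s$ has $f_{V^\delta}>V^\delta(s)$. The returned key then exceeds $V^\delta(s)$, and the test fails.

Now suppose $K\ge M$ and $V^*\le U\le V^*+\epsilon$, so that $f^*\le f_U\le f^*+\beta\epsilon$. We make two claims about the backup at $s$ with values $U$.

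*The returned key is at most $V^*(s)+\beta\epsilon$.* Otherwise, every prefix of every selected sequence has $f^*>V^*(s)$. By (2), no selected sequence is complete. The backup therefore selects $K+1$ distinct live sequences, which is impossible.

*If $\epsilon\le\gamma$, the returned sequence is complete and has $f^*=V^*(s)$.* Every selected key is at least $V^*(s)$. So every selected sequence has $f^*\ge V^*(s)-\beta\epsilon>V^*(s)-\gamma$. By induction on the selections and the definition of $\gamma$, it has $f^*\ge V^*(s)$. It is therefore either live, or complete with $f^*=V^*(s)$ by (2). There are at most $M\le K$ live sequences, so a complete one is selected within the budget.

Initially, $U\le V^*+\Delta$. By the first claim, each sweep with $K\ge M$ multiplies the error bound by $\beta$, and no sweep increases it. After $t-1$ such sweeps the error is at most $\gamma$. By the second claim, the next such sweep produces a policy whose evaluation equations are solved by $V^*$. Their solution is unique, so $V^\delta=V^*$. The first claim, with $\epsilon=0$, shows that this policy passes the test.

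Phase $J=\lceil\log_2M\rceil+\lceil\log_2t\rceil$ contains at least $t$ sweeps with $K\ge M$. The budgets through this phase sum to at most $(J+1)2^{J+1}=O(Mt\log(2Mt))$, and a sweep makes at most $2|S|K$ expansions. With each sequence, store $\pi_k$, $g$, $\beta^k$, its key and a pointer to its parent. An expansion then takes $O(|A||S|^2)$ operations and $O(|A|)$ priority queue updates. Policy evaluation takes $O(|S|^3)$ operations per sweep. The stated bounds follow. □

For rational data, $t$ has an explicit bound. Let $L$ be the input length in bits, let $D$ be one more than the greatest length of a live sequence (or $1$ if there is none), and let $q\le2^L$ be a common denominator of the data. For sequences of length at most $D$, the coefficients of $f_V$ are integer multiples of $q^{-2D}$. Cramer's rule, applied to $V^*(s)=f^*(su_s)$, gives the state values a common denominator of at most $(2q^{2D})^{|S|}$. Hence $1/\gamma\le q^{2D}(2q^{2D})^{|S|}$, and

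$$t=O\big(|S|DL/(1-\beta)\big).$$

The exponent of $M$ is conditionally optimal among all algorithms. To see this, we use a hidden-clause reduction in the style of Papadimitriou and Tsitsiklis (1987). Take a CNF formula in $v$ variables, $\beta=1/2$, and two blind actions. From the start state, the first blind action draws a clause uniformly at random. The next $v$ assign the variables in order, and one more leads to an absorbing state. The state records the clause, the number of variables assigned, and whether the clause is satisfied.

Add a reset to the absorbing state, which pays $1$ if all variables are assigned and the clause is satisfied, and $0$ otherwise. Blind actions cost $1$ in the absorbing state and nothing elsewhere. Then (F) holds, $M<2^{v+2}$, $D\le v+2$, and $t$ is polynomial in the size of the formula. If the formula is satisfiable, every optimal policy chooses a satisfying assignment. Finding an optimal policy in time $M^{1-\epsilon}\,\mathrm{poly}(L,t)$, for a fixed $\epsilon\in(0,1)$, would therefore decide satisfiability in time $2^{(1-\epsilon)v}$ times a polynomial. The strong exponential time hypothesis (Impagliazzo & Paturi, 2001) excludes this.

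### 3.5 Actions that provide imperfect information

Parts (a) and (b) of Theorem 2 extend to a POMDP with any finite observation set $Z$, with $|Z|$ included in the polynomial. In $Q_U$, take the expectation of $U$ over the next information state. Equations (3) are unchanged. A trace now branches on observations and stops at corners. If it can reach the fringe, the algorithm adds just one of its fringe states to $G$, choosing one that is reached in the fewest steps.

To define liveness, let $\tau$ be a deterministic policy started at $s$, and let $\sigma\ge1$ be the first time at which the information state is again a corner. Writing $j\wedge\sigma$ for the minimum, put

$$f_V(s,\tau,j)=\mathbb E\Big[\sum_{i<j\wedge\sigma}\beta^iR(\pi_i,a_{i+1})+\beta^{j\wedge\sigma}\,\pi_{j\wedge\sigma}\cdot V\Big].$$

For $j=\infty$, omit the last term on the event $\sigma=\infty$. An information state is live if, for some $s$, $\tau$ and $k\ge1$, it occurs with positive probability at time $k<\sigma$, and $f^*(s,\tau,j)\ge V^*(s)$ for $j=1,\dots,k$. It is strictly live if these inequalities are strict. This agrees with Section 3.1 when all actions are blind or revealing.

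Lemma 2 still applies. Its proof uses only that $f_V$ is affine in $V$, with nonnegative coefficients summing to at most $\beta$, and with a negative constant term in the undiscounted case.

Let $k$ be the first time at which the trace from $s$ can reach the fringe. The argument for (4) gives $U(s)\le f_U(s,\delta,j)$ for $1\le j\le k$. If $k=\infty$, passing to the limit in the first inequality of (4) also gives $U(s)\le f_U(s,\delta,\infty)$. When $e>0$, this cannot happen at the state supplied by Lemma 2. It would imply $f^*(s,\delta,\infty)>V^*(s)$, although the left side is the return of following $\delta$ until $\sigma$ and then acting optimally. So at that state $k$ is finite, and the chosen fringe state is strictly live. When $e=0$, every chosen fringe state is live. The counting, the optimality argument and the game in the proof of Theorem 2 now apply unchanged.

Condition (F) is replaced by the requirement that no optimal policy has an infinite branch, possible at every finite stage, that never returns to a corner. This again makes $N$ finite. Otherwise, from some $s$ there would be policies and branches witnessing liveness for arbitrarily large $k$. Since $A$ and $Z$ are finite, a diagonal argument gives a policy $\tau$ with such an infinite branch and with $f^*(s,\tau,j)\ge V^*(s)$ for all finite $j$. As in Lemma 1, it follows that $f^*(s,\tau,\infty)\ge V^*(s)$. Following $\tau$ until $\sigma$ and then acting optimally would be optimal, a contradiction.

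We do not claim the lower bound of Theorem 1(c) in this setting. Expanding one branch of a plan may rule the plan out and make its other branches unnecessary.

## 4 Example

We now show that the bound of Theorem 2 can be exponentially smaller than the work done by two earlier exact algorithms. Fix an integer $m\ge3$ and let $\beta=1/2$. The states are $x$, $y$, $d_0$, $d_1$ and an absorbing state $\bot$.

There are three blind actions, *wait*, *stir*$_0$ and *stir*$_1$. They cost $1$ in $\bot$ and nothing elsewhere. There are three revealing actions, *collect*, *guess*$_0$ and *guess*$_1$, each of which resets the process to $\bot$. These have zero reward in $\bot$. Table 1 gives the remaining data.

| | $x$ | $y$ | $d_j$ |
|---|---|---|---|
| *wait*: next state | $x$ or $y$, equally likely | $y$ | $x$ |
| *stir*$_i$: probability of $d_1$ (otherwise $d_0$) | $(3+2i)/8$ | $(3+2i)/8$ | $j/2+(1+2i)/8$ |
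| *collect*: reward | $2^{m+1}-4^m$ | $2^{m+1}$ | $0$ |
| *guess*$_i$: reward | $0$ | $0$ | $1$ if $i=j$, otherwise $-3$ |

Table 1: Transitions and rewards outside the absorbing state.

**Theorem 4** *This problem satisfies (F) and has $N=N_0=M=m$. The algorithm of Figure 1 expands at most $5m$ uncertain information states. In contrast:*

*(a) Hansen's algorithm, with either of its search methods, expands at least $2^{(m-1)/2}$ distinct information states in a single iteration, if its length bound starts at one and at most doubles whenever it is raised.*

*(b) LAO\*, started at $x$ with the values of the completely observable MDP as its heuristic, expands at least $2^{m-2}$ distinct information states before proving optimality.*

Proof. Each stir changes the probability $p$ of $d_1$ to $p/2+(1+2i)/8$, where a stir from $x$ or $y$ acts as though $p=1/2$. Starting from $x$, we therefore have $p\in[1/4,3/4]$ whenever the process is in $\{d_0,d_1\}$. No reset has positive expected reward there. The $2^k$ sequences of $k$ stirs give distinct values of $p$, since $p$ is a constant plus $\frac14\sum_{l=1}^k2^{l-k}i_l$.

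Every other information state reachable from $x$ before a reset is the one reached by $k$ waits, for some $k\ge0$, and it cannot be reached in fewer steps. Waiting $k$ times and collecting returns

$$2^{-k}\big(2^{m+1}-2^{-k}4^m\big)=1-\big(1-2^{m-k}\big)^2 .$$

This is nonpositive for $k<m$ and attains its maximum of $1$ at $k=m$. No positive reward is available after a reset. It follows that

$$V^*(x)=V^*(d_0)=V^*(d_1)=1,\qquad V^*(y)=2^{m+1},\qquad V^*(\bot)=0.$$

Never resetting returns $-2$ from $\bot$ and $0$ from the other states, so (F) holds.

An open sequence of length $k$ that ends with a stir has $f^*=2^{-k}<1$, so no live sequence contains a stir. The only other open sequences consist of $k$ waits from $x$. With $\theta=2^{-k}$, they have

$$f^*=\theta^2+\theta(1-\theta)2^{m+1}.$$

This exceeds $1$ for $1\le k\le m$, and equals $1-\theta+\theta^2<1$ for $k=m+1$. Thus $N=N_0=M=m$, and Theorem 2 gives the bound $5m$.

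For (a), the length bound must eventually exceed $m$, and it is raised only after an iteration that leaves the policy unchanged. So there is such an iteration with bound $\ell$, where $(m+1)/2\le\ell\le m$. The policy is then optimal for that bound (Hansen, 1997, Section 3.4). Its values satisfy $V(x)=0$ and $V(d_0)=V(d_1)=1$. Every sequence of $k$ stirs from $x$ has $f_V=2^{-k}>V(x)$, while every sequence within the bound that ends in a reset has $f_V\le0$. Both search methods therefore expand all $2^{\ell-1}$ sequences of $\ell-1$ stirs.

For (b), let $W$ be the value function of the completely observable MDP. Waiting until $y$ is seen and then collecting gives $W(x)\ge2^{m+1}/3$, and hence $W(d_j)\ge2^m/3$. Every sequence of at most $m-2$ stirs from $x$ thus has $f_W\ge4/3$. Suppose one of the $2^{m-2}$ information states reached by $m-2$ stirs is unexpanded. Following its sequence to the first unexpanded state shows that the bound at $x$ is still at least $4/3>V^*(x)$. □

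A smaller example shows that finiteness of $N$ is strictly weaker than (F). Keep the states $x,d_0,d_1,\bot$ and the two guesses. Replace the other actions by a single blind action that moves every state except $\bot$ to $d_0$ or $d_1$ with equal probability. Then $V^*(x)=0$ and $V^*(d_j)=1$, and an immediate reset is optimal in every state. From $x$, never resetting is optimal too.

Taking $k$ blind actions from $x$ gives $f^*=2^{-k}>0$. Hansen's search therefore reaches every length bound, and his algorithm never stops. Yet all these sequences end in the same information state. Thus $N=1$, and the algorithm of Figure 1 stops within two iterations. It also does so if guessing in $x$ costs $1$, in which case the only optimal behavior from $x$ is never to obtain perfect information.

## 5 Conclusion

Hansen's theorem guarantees convergence when optimal policies observe at finite intervals. For problems with blind and revealing actions, we have weakened this hypothesis, included undiscounted goal problems with positive costs, and bounded the search. Apart from ties, the number of information states expanded is within a factor $|S|$ of the smallest number that permits an optimality proof by backups and interpolation between corners.

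These bounds depend on the problem instance, and $N$ can be exponentially large or infinite. The lower bound on expansions does not apply to methods that interpolate between uncertain information states. We do not know whether a similar guarantee is possible relative to those stronger bounds, or whether an efficient algorithm can avoid the factor $|S|$.
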